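# THE OUTPUT LAW OF SINGLE-TRAJECTORY PRIMAL-DUAL DIFFUSION SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Requirements on a generative model are often expressed as moment constraints, whose natural target is an exponential tilt of the pretrained distribution. Primal-Dual Constrained Diffusion Sampling (PD-CDS) seeks this tilt by running dual ascent along the same trajectory that produces the sample. Its guarantee concerns the dual variables and does not say which distribution is sampled. This work answers that question for exact kernels, in the limit of a fine noise schedule. The multiplier does not converge to its optimal value. It tracks the multiplier of the current posterior, which turns convex moment constraints into almost sure ones. For a log-concave prior and one convex constraint, the excess KL cost of the output equals the logarithmic gap in Chernoff's bound up to a universal factor, in every dimension. In smooth problems, samples accumulate at the boundary with a universal exponent $0.345\ldots$. Without convexity, the constraint can fail even on average: for a class of prior mass 1%, a quota of 25% yields less than 6%. Finally, in the log-concave case, sharing a multiplier among $N$ trajectories recovers the intended tilt with dimension-free KL error $O(\log N/N)$.

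## 1 INTRODUCTION

Guidance steers a pretrained diffusion model using weights that are usually tuned by hand. Anonymous (2026) proposed to determine them by duality. The target is the distribution $\mu^\star$ closest to the prior among those satisfying $\mathbb E[g(X)]\le0$, and the weights are the Lagrange multipliers $\lambda^\star$ of this problem. The resulting algorithm, PD-CDS, takes one dual ascent step per denoising step, using only the sample being generated.

This economy has a side effect. The dual gradient is an average over all samples, whereas a trajectory gradually commits to one of them. The analysis of PD-CDS bounds an averaged dual gap, up to a bias that persists even when the guidance and kernel errors vanish. Its experiments show multipliers that vary greatly between images, and constraints that are slack although they would be active under $\mu^\star$. It is therefore natural to ask *what PD-CDS samples when each of its ingredients is exact*.

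This work shows that the algorithm converges to a *re-solving diffusion*, which solves the constrained problem anew for each posterior it visits (Sec. 3.1). An exact change of measure relates its output to the prior *conditioned* on $\{g\le0\}$ (Sec. 3.2). For convex constraints, every sample is then feasible (Thm. 4.1). The main result determines the resulting suboptimality up to a universal factor, for every log-concave prior and every single convex constraint (Thm. 4.2). The output nevertheless differs from the conditional law by a boundary singularity, whose exponent depends on neither the prior, the constraint, nor the dimension (Thm. 4.3). Sec. 5 solves class quotas in closed form for arbitrary priors and shows how to recover $\mu^\star$. Related work is discussed in App. A.

## 2 PRELIMINARIES

### 2.1 CONSTRAINED SAMPLING

Let $\pi$ be a prior on $\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^m$ a Borel function. Write $\mu(f)=\int f\,d\mu$, $F=\{g\le0\}$, and $\pi_F=\pi(\cdot\mid F)$, where vector inequalities hold coordinatewise. The following is assumed throughout.

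**Assumption 2.1.** The prior has compact support, on which $|g|\le G$. The functions $1,g_1,\dots,g_m$ are linearly independent in $L^2(\pi)$, and $\pi(F)=\pi(g<0)>0$.

The problem of interest is

$$P^\star=\min_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad\mu(g)\le0.\tag{PI}$$

Its solution is $\mu^\star=e^{P^\star-\lambda^\star\cdot g}\pi$, where $\lambda^\star$ minimizes $\pi(e^{-\lambda\cdot g})$ over $\mathbb R^m_+$ (Anonymous, 2026, Prop. 3.1). Requiring $g\le0$ almost surely instead gives the solution $\pi_F$, with value $-\log\pi(F)$. The difference between the two values,

$$\gamma\triangleq-\log\pi(F)-P^\star\ge0,$$

is called the *Chernoff gap*, since it is the logarithmic slack in Chernoff's bound $\pi(F)\le e^{-P^\star}$.

### 2.2 PD-CDS WITH EXACT KERNELS

We index the diffusion by its signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$, which increases during sampling. After rescaling, the noisy states are $Y_t=tX+B_t$, with $X\sim\pi$ and $B$ an independent Brownian motion (Eldan, 2013; Montanari, 2023). Let $\mathbb P$ be the law of $Y$ and $(\mathcal F_t)$ its filtration. Define

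$$\psi(t,y,\lambda)=\log\int e^{y\cdot x-t|x|^2/2-\lambda\cdot g(x)}\pi(dx).$$

Let $\nu^\lambda_{t,y}$ be the probability measure obtained by normalizing the integrand, and let $\bar x=\nabla_y\psi$ be its mean. For fixed $\lambda$, the diffusion with drift $\bar x(t,Y_t,\lambda)$ is the process above for the prior proportional to $e^{-\lambda\cdot g}\pi$. Its transitions are the exact Doob kernels in (Anonymous, 2026, Eq. 13).

Take a grid $0=t_0<\dots<t_T=\infty$ and $\Lambda=\{\lambda\in\mathbb R^m_+:|\lambda|\le R\}$, with $R\in(0,\infty]$ and $R\ge|\lambda^\star|$. Starting from $Y_0=0$ and $\lambda_0=0$, *exact PD-CDS* iterates

$$\begin{aligned}dY_t&=\bar x(t,Y_t,\lambda_k)\,dt+dB_t,\qquad t\in[t_k,t_{k+1}),\\ \lambda_{k+1}&=\Pi_\Lambda\big[\lambda_k+\eta_T\,\nu^{\lambda_k}_{t_k,Y_{t_k}}(g)\big],\end{aligned}\tag{1}$$

and returns $X=\lim Y_t/t$. This is the original algorithm before its Gaussian, Tweedie, and Jacobian approximations are made. Denote its path law by $\mathbb Q_T$ and its output law by $\mu_T$. We also assume the following throughout.

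**Assumption 2.2.** The step sizes satisfy $\eta_T\le G^{-2}$. For every $\tau<\infty$, the mesh $\Delta_T(\tau)=\max\{t_{k+1}-t_k:t_k\le\tau\}$ is $o(\eta_T)$.

This holds for the original step size $\eta_T\propto T^{-1/2}$ and large $T$ whenever $\bar\alpha$ changes by $O(1/T)$ per step, as in the cosine schedule. It also holds for small constant step sizes. Note that the dual guarantee of Anonymous (2026) takes a different limit. It keeps the noise per step bounded below, so that additional steps are spent at vanishing signal-to-noise ratio and the grid is never refined.

## 3 THE RE-SOLVING DIFFUSION

### 3.1 THE LIMIT OF DUAL ASCENT

Let $\hat\lambda(t,y)=\operatorname{argmin}_{\lambda\in\Lambda}\psi(t,y,\lambda)$ and $\hat\lambda_t=\hat\lambda(t,Y_t)$. For $R=\infty$, this is the multiplier of (PI) with $\pi$ replaced by the unguided posterior $\pi_t\triangleq\nu^0_{t,Y_t}$. The *re-solving diffusion* is

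$$dY_t=\hat x(t,Y_t)\,dt+dB_t,\qquad\hat x(t,y)\triangleq\bar x\big(t,y,\hat\lambda(t,y)\big),\qquad Y_0=0.\tag{2}$$

**Proposition 3.1.** *Equation (2) has a unique solution, whose law is denoted by $\mathbb Q$. Along every continuous path started at $0$, the multiplier used by (1) at time $t$ converges to $\hat\lambda_t$, locally uniformly in $t>0$. Moreover, $\mathbb Q_T\to\mathbb Q$ in total variation on $\mathcal F_\tau$ for every $\tau<\infty$.*

See App. B.1 for a proof. Dual ascent thus finds $\hat\lambda_0=\lambda^\star$ almost immediately, and then leaves it as information about the sample accumulates.

### 3.2 AN EXACT CHANGE OF MEASURE

Let $z_t=\min_{\lambda\in\Lambda}\pi_t(e^{-\lambda\cdot g})$, and let $\mathcal C=\{\hat\lambda_t=0\text{ for all large }t\}$ be the event that guidance eventually switches off.

**Theorem 3.2.** *There is a continuous, adapted, nondecreasing process $A$ with $A_0=0$ such that*

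$$\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_t}=z_t\,e^{P^\star+A_t}.\tag{3}$$

*On $\mathcal C$, the output $X$ exists $\mathbb Q$-almost surely, and $\mu\triangleq\mathbb Q(\mathcal C,\,X\in\cdot)$ is given by*

$$\mu(dx)=e^{-\gamma}\,\mathbb E_{\mathbb P}\big[e^{A_\infty}\mid X=x\big]\,\pi_F(dx)\ \ge\ e^{-\gamma}\pi_F(dx).\tag{4}$$

*Furthermore, $\sup_S\,[\mu(S)-\mu_T(S)]\to0$. In particular, if $\mathbb Q(\mathcal C)=1$, then $\mu_T\to\mu$ in total variation.*

A proof is given in App. B.2. The process $A$ measures the cost of chasing a moving multiplier. For $m=1$ and $0<\hat\lambda_t<R$, its rate is $|\mathrm{Cov}(X,g)|^2/(2\,\mathrm{Var}\,g)$, computed under the guided posterior. No convexity is needed for Thm. 3.2.

## 4 CONVEX CONSTRAINTS

In this section, $R=\infty$, as in the experiments of Anonymous (2026), and the $g_i$ are convex. This covers their linear inverse problems and their total variation and brightness constraints.

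**Theorem 4.1 (Moment constraints become hard constraints).** *Suppose that $\pi$ is supported on a convex body $\mathcal X$, on which it has a density bounded above and away from zero. Then $\mathbb Q(\mathcal C)=1$. Hence, $\mu_T$ converges in total variation to the law $\mu$ in (4), and $\mu(F)=1$.*

See App. C.1 for a proof. It follows that $\mathrm{TV}(\mu,\mu^\star)\ge\mu^\star(F^c)$, which is positive unless $\pi(F)=1$. This is so even when the prior already satisfies the moment constraints. The next result quantifies what the algorithm loses in (PI).

**Theorem 4.2 (The price of a single trajectory).** *There is a universal constant $C$ such that, if $\pi$ is log-concave and $m=1$, then $\mu_T\to\mu$ in total variation, $\mu(F)=1$, and*

$$\gamma\ \le\ \mathrm{KL}(\mu\|\pi)-P^\star\ \le\ C\gamma.\tag{5}$$

*Moreover,*

$$\mathrm{KL}(\mu\|\pi_F)\le C\gamma,\qquad\pi_F\le e^\gamma\mu,\qquad\gamma\le\log(6P^\star+10).\tag{6}$$

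The proof is in App. C.2. The bounds in (5) match for every instance and involve neither the dimension, the size of the support, nor the regularity of $g$. Since $P^\star\le\log(1/\pi(F))$, the output is within $O(\log\log(1/\pi(F)))$ of the conditional law as $F$ becomes rare, in both directions of the KL divergence. The constant $C$ given by the proof is very large and has not been optimized.

The output is still not the conditional law. Let $\theta=0.345\ldots$ be the unique root in $(0,1)$ of

$$2\,\Gamma\!\left(1-\tfrac\theta2\right)^2=\theta\,\Gamma\!\left(\tfrac{1-\theta}2\right)^2.\tag{7}$$

**Theorem 4.3 (A universal boundary exponent).** *In the setting of Thm. 4.1, let $m=1$, $g\in C^3$, and $F\subset\operatorname{int}\mathcal X$. Let $\pi$ have density $e^{-V}$ with $V\in C^2(\mathcal X)$. Then*

$$\mu\big(|g|^{-p}\big)\asymp\frac1{\theta-p}\quad\text{for }p\in[\theta/2,\theta),\qquad\text{and}\qquad\mu\big(|g|^{-\theta}\big)=\infty,$$

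*where the implicit constants depend only on $\pi$ and $g$.*

See App. C.3 for a proof. The fraction of samples with slack below $\varepsilon$ is therefore $O(\varepsilon^p)$ for every $p<\theta$ and for no $p>\theta$. Under $\pi_F$, it is of order $\varepsilon$. Since $\pi_F(|g|^{-2\theta})<\infty$, Cauchy–Schwarz gives $\chi^2(\mu\|\pi_F)=\infty$. Hence, KL cannot be replaced by $\chi^2$ in (6).

## 5 APPLICATIONS

**Class quotas.** The requirement that a class $S$ make up at least a fraction $q$ of the samples corresponds to $g=q-\mathbf 1_S$. If the class is separated from the rest of the support, then $g$ agrees there with a smooth bounded function. The target $\mu^\star$ meets a binding quota exactly. What PD-CDS returns depends on the prior only through $r=\pi(S)$.

**Theorem 5.1.** *Let $0<r<q<1$ and $\lambda^\star=\log\frac{q(1-r)}{r(1-q)}\le R<\infty$. Then*

$$\lim_{T\to\infty}\mu_T(S)=\frac{\omega(\lambda^\star)}{q^{-1}+\omega(0)},\qquad\text{for }\ \omega(s)=\int_s^Re^{(2q-1)v}\,dv+\frac{e^{(2q-1)R}}{1-q}.$$

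*This value increases with $R$. As $R\to\infty$, it tends to $1$ if $q\ge1/2$, and otherwise to*

$$\Big(\frac q{1-q}\Big)^{2q}\Big(\frac r{1-r}\Big)^{1-2q}.$$

See App. D.1 for a proof. For large $R$, asking for one half of the samples yields almost all of them. Any smaller quota is violated once the class is rare enough. For $r=0.01$ and $q=0.25$, the limit is at most $297^{-1/2}<0.06$ for every admissible $R$.

**Shared multipliers.** Because Thm. 4.2 is dimension-free, it also provides a remedy. Run $N$ trajectories with a common multiplier, updated with the average of their $N$ constraint values.

**Corollary 5.2.** *Let $\pi$ be log-concave, $g$ a single convex constraint, $R=\infty$, and $\eta_T\to0$. As $T\to\infty$, the law of each of the $N$ outputs converges in total variation to a law $\bar\mu_N$ satisfying*

$$\bar\mu_N(g)\le0\qquad\text{and}\qquad\mathrm{KL}(\bar\mu_N\|\mu^\star)\le\frac{C\log(6NP^\star+10)}{N}.$$

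The proof is in App. D.2. Feasibility is exact for every $N$, and the error has no floor.

## 6 CONCLUSION

Dual ascent along one trajectory re-solves the constrained problem for each posterior. With a log-concave prior and a convex constraint, this makes PD-CDS an approximate sampler of the conditional law, and the tilt is recovered by sharing the multiplier. Without convexity, the constraint itself can fail. These results concern exact kernels and give no rate in $T$. The effect of the practical approximations, and a version of (5) for several constraints, remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system and has not been independently verified.

# APPENDIX

## A RELATED WORK

**Primal-dual sampling.** Chamon et al. (2024) treat (PI) with Langevin dynamics. For diffusion models, the closest primal guarantee is that of Hadou et al. (2026), who bound the KL divergence to a sampler that knows $\lambda^\star$ by $O(T^{-1/2})$ plus a bias floor. Their dual step takes an expectation over the law of the iterate, and they allow inexact scores. The present results assume exact kernels but treat one trajectory, or finitely many. For discrete diffusion, Tomasi et al. (2026) update a multiplier during decoding, and Tan et al. (2026) solve a dual problem for each transition.

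**State-dependent tilting.** Recomputing an exponential tilt along a path is an established idea in rare-event simulation (Dupuis & Wang, 2004). Blanchet et al. (2009) use it to construct strongly efficient estimators for sums of i.i.d. variables. Equation (2) is the analogue of this scheme for stochastic localization. Here it arises as the limit of dual ascent, and Thm. 4.2 requires neither independence nor a large-deviation scaling.

**Reverse Chernoff bounds.** For i.i.d. sums, the asymptotics of $\gamma$ are due to Bahadur & Ranga Rao (1960). Brazitikos & Chasapis (2024) compare tail probabilities with the Cramér transform for log-concave laws, and the last inequality in (6) is a bound of that type. The proof of (5) needs a version at an arbitrary reference multiplier (Lemma C.1), which can be propagated along the diffusion.

**Other ingredients.** Exponents defined through parabolic cylinder functions go back to square-root boundary problems (Breiman, 1967). Lemma C.2 is a Laplace approximation, related to the view of denoisers as projections (Zhang et al., 2026). The passage from Thm. 4.2 to Cor. 5.2 is the superadditivity argument of Csiszár (1984).

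## B PROOFS OF SEC. 3

We repeatedly use a consequence of the Lebesgue decomposition.

**(L)** If $\mathbb Q'$ has density $L_t$ with respect to $\mathbb Q$ on each $\mathcal F_t$, then $\mathbb Q'\ge L_\infty\mathbb Q$ on $\mathcal F_\infty$. In particular, $\mathbb Q'$-almost sure statements hold $\mathbb Q$-almost surely on $\{L_\infty>0\}$.

Also, $X=\lim Y_t/t$ is $\mathcal F_\infty$-measurable, so $\pi_t(f)\to f(X)$ holds $\mathbb P$-almost surely for bounded $f$.

### B.1 PROOF OF PROPOSITION 3.1

We have $\nabla_\lambda\psi=-\nu^\lambda_{t,y}(g)$ and $0\prec\nabla_\lambda^2\psi=\mathrm{Cov}_{\nu^\lambda_{t,y}}(g)\preceq G^2I$. Since $\pi(g<0)>0$, the function $\psi$ is coercive on $\mathbb R^m_+$, locally uniformly in $(t,y)$. Thus $\hat\lambda$ is unique and locally bounded. Strong convexity on compact sets makes it locally Lipschitz. The drift in (2) is then bounded and locally Lipschitz, which gives existence and uniqueness.

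Fix a continuous path $y$, a horizon $\tau$, and $\varepsilon\in(0,1)$. Choose a Lipschitz path $\tilde y$ with $\tilde y_0=0$ and $|y-\tilde y|\le\varepsilon$ on $[0,\tau+1]$. Then $\tilde\lambda_t=\hat\lambda(t,\tilde y_t)$ is Lipschitz, with some constant $L_\varepsilon$.

Fix a ball, independent of $\varepsilon$, that contains all points within $|\lambda^\star|+1$ of $\tilde\lambda$. For $\lambda$ in this ball and states within distance $1$ of the path, $\nabla^2_\lambda\psi\succeq\alpha I$ and $\nabla_\lambda\psi$ is $L$-Lipschitz in the state, for some $\alpha,L>0$. The map $\lambda\mapsto\Pi_\Lambda[\lambda-\eta_T\nabla_\lambda\psi(t,\tilde y_t,\lambda)]$ fixes $\tilde\lambda_t$ and is $(1-\alpha\eta_T)$-Lipschitz on the ball. As long as $e_k=|\lambda_k-\tilde\lambda_{t_k}|\le|\lambda^\star|+1$ and $t_k\le\tau$, it follows that

$$e_{k+1}\le(1-\alpha\eta_T)e_k+L\eta_T\varepsilon+L_\varepsilon\Delta_T(\tau).$$

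For small $\varepsilon$ and large $T$, induction gives

$$e_k\le e^{-\alpha\eta_Tk}|\lambda^\star|+\alpha^{-1}\big(L\varepsilon+L_\varepsilon\Delta_T(\tau)/\eta_T\big).$$

Since $k\ge t_k/\Delta_T(\tau)$, letting $T\to\infty$ and then $\varepsilon\to0$ proves the pathwise claim.

By Girsanov's theorem, $\mathrm{KL}(\mathbb Q\|\mathbb Q_T)$ on $\mathcal F_\tau$ is half the $\mathbb Q$-expected integral of the squared difference of the drifts. It vanishes by bounded convergence, and Pinsker's inequality concludes. ∎

### B.2 PROOF OF THEOREM 3.2

**Finite horizon.** Let $\Psi=\min_{\lambda\in\Lambda}\psi$. By the envelope theorem, its gradient in $(t,y)$ is that of $\psi$ at $\hat\lambda$, which is locally Lipschitz. Itô's formula holds for such functions of Brownian motion, with second derivatives taken almost everywhere (Krylov, 1980, Sec. 2.10).

For fixed $\lambda$, we have $\partial_t\psi+\frac12\Delta_y\psi+\frac12|\nabla_y\psi|^2=0$. Since $\psi(\cdot,\cdot,\hat\lambda(t,y))$ touches $\Psi$ from above at $(t,y)$,

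$$a\triangleq\tfrac12\big(\Delta_y\psi|_{\lambda=\hat\lambda}-\Delta_y\Psi\big)\ge0\quad\text{almost everywhere}.$$

Set $a=0$ on the exceptional set and $A_t=\int_0^ta(s,Y_s)\,ds$. Under Wiener measure,

$$d\Psi(t,Y_t)=\hat x\cdot dY_t-\tfrac12|\hat x|^2dt-dA_t,\qquad\Psi(0,0)=-P^\star.$$

By Girsanov's theorem, $\mathbb Q$ has density $e^{\Psi(t,Y_t)+P^\star+A_t}$ with respect to Wiener measure, while $\mathbb P$ has density $e^{\psi(t,Y_t,0)}$. This proves (3). Consequently,

$$e^{-A_t}\,\pi_t(f)/z_t\quad\text{is a }\mathbb Q\text{-martingale for every bounded }f.\tag{8}$$

**Infinite horizon.** Define $b_t=\pi_t(F)/z_t$, so that $b_0=e^{-\gamma}$ and $\pi_t(F)\le b_t\le1$. By (8), $b_t-\int_0^tb\,dA$ is a local martingale. Since $b$ is bounded, localization shows that

$$b_t-\int_0^tb\,dA\ \text{ is a uniformly integrable martingale,}\qquad\mathbb E_{\mathbb Q}\int_0^\infty b\,dA\le1-b_0.\tag{9}$$

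Thus $b_\infty$ exists, and $A_\infty<\infty$ on $\{b_\infty>0\}$.

Let $\mathbb P_F=\mathbb P(\cdot\mid X\in F)$. By (3), its density with respect to $\mathbb Q$ on $\mathcal F_t$ is $e^{\gamma-A_t}b_t$. This martingale is bounded, so $\mathbb P_F=e^{\gamma-A_\infty}b_\infty\mathbb Q$. Under $\mathbb P_F$, we have $\pi_t(F)\to1$ and hence $b_\infty=1$. Therefore,

$$\mathbf 1_{\{b_\infty>0\}}\,\mathbb Q=e^{A_\infty-\gamma}\,\mathbb P_F.\tag{10}$$

Next, consider the increasing events $E_n=\{\pi_t(g_i)\le-1/n\text{ for all }i\text{ and all }t\ge n\}\subset\mathcal C$. Under $\mathbb P_F$, we have $\pi_t(g)\to g(X)<0$. By (10), these events cover $\{b_\infty>0\}$ up to a $\mathbb Q$-null set.

Conversely, the drifts of $\mathbb P$ and $\mathbb Q$ eventually agree on $\mathcal C$, so their likelihood ratio has a positive limit there. By (L) and the optimality of $\hat\lambda_t=0$, we get $g(X)=\lim\pi_t(g)\le0$ and $b_t\to1$ on $\mathcal C$. Hence,

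$$\mathcal C=\{b_\infty>0\}=\textstyle\bigcup_nE_n\qquad\mathbb Q\text{-almost surely},\tag{11}$$

and (10) gives (4).

**Return to the algorithm.** Let $H_T$ be the event that (1) uses the multiplier $0$ at time $n+1$. Fix a path in $E_n$. By Prop. 3.1, the $\lambda_k$ with $t_k\in[n,n+1]$ tend to zero uniformly. For large $T$, each of their coordinates therefore decreases by at least $\eta_T/(2n)$ per step until it vanishes. There are at least $1/\Delta_T(n+1)-2$ such steps, so the path lies in $H_T$ for large $T$. Thus $\mathbb Q(E_n\setminus H_T)\to0$.

On $E_n\cap H_T$, both (1) and (2) use the multiplier $0$ forever after time $n+1$. The density $L^T_t$ of $\mathbb Q_T$ with respect to $\mathbb Q$ is then constant from that time on. By (L),

$$\mu(S)-\mu_T(S)\le\mathbb Q(\mathcal C\setminus E_n)+\mathbb Q(E_n\setminus H_T)+\mathbb E_{\mathbb Q}|L^T_{n+1}-1|.$$

Let $T\to\infty$, using Prop. 3.1, and then $n\to\infty$. ∎

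## C PROOFS OF SEC. 4

Expectations of processes are taken under $\mathbb Q$. Since $R=\infty$, the guided posterior satisfies the moment constraints. By Jensen's inequality,

$$\hat x(t,y)\in F\quad\text{for all }(t,y).\tag{12}$$

### C.1 PROOF OF THEOREM 4.1

Let $K=F\cap\mathcal X$, a convex body, and $x_t=Y_t/t$. By (12), $x_t'=(Y_t-B_t)/t$ lies in $K$.

Suppose that $t\ge1$ and $|B_t|\le\sqrt t$. The set $x'_t+t^{-1/2}(K-x'_t)$ is contained in $K$, has volume $t^{-d/2}\operatorname{vol}K$, and lies within $(1+\operatorname{diam}K)t^{-1/2}$ of $x_t$. Now $\pi_t$ is proportional to $e^{-t|x-x_t|^2/2}\pi(dx)$, whose total mass is $O(t^{-d/2})$. Hence $b_t\ge\pi_t(F)\ge c$, for a constant $c>0$.

The event that $|B_n|\le\sqrt n$ for infinitely many integers $n$ has positive probability by Fatou's lemma, and so probability one by the Hewitt–Savage law. Thus $b_\infty\ge c$, and (11) concludes. ∎

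### C.2 PROOF OF THEOREM 4.2

By (3), the task is to bound $\mathbb EA_\infty$. The estimate (9) controls $A$ only while $b$ is not small. The next lemma implies that $b$ can decay no faster than $1/A$, which suffices because $\int dA/A$ diverges.

**Lemma C.1.** *Let $\xi$ be a bounded random variable that is negative with positive probability and has a log-concave distribution function $H$. Let $M(\lambda)=\mathbb Ee^{-\lambda\xi}$, $z=\min_{\lambda\ge0}M(\lambda)=M(\hat\lambda)$, and $b=H(0)/z$. Then:*

*(a) $b\ge1/\big(2e\log(2e/z)\big)$.*

*(b) For all $\ell\ge0$ and $\kappa\in(0,1)$,*

$$b\ge\frac{\kappa}{4e\log\big(2e\,[M(\ell)+M((1-\kappa)\ell)]/z\big)}.$$

*(c) $M\big((1-b/2)\hat\lambda\big)\le2z$.*

*Proof.* Write $h=H(0)$. By log-concavity, $H(s)\le he^{\vartheta s}$ for some $\vartheta\ge0$ and all $s$. If $\vartheta=0$, then $h=z=b=1$ and (a) and (b) are trivial. Otherwise, fix $\lambda'\ge0$ with $\lambda'\ne\vartheta$ and set

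$$u=\log\frac{2eM(\lambda')}z>1,\qquad\lambda=\vartheta+\frac{\lambda'-\vartheta}u,\qquad s_0=\frac u{\vartheta-\lambda'}.$$

Then $\lambda$ lies strictly between $\vartheta$ and $\lambda'$, and $(\vartheta-\lambda)s_0=1$.

On the event $\{(\vartheta-\lambda')\xi>u\}$, we have $e^{-\lambda\xi}\le e^{1-u}e^{-\lambda'\xi}$. This event therefore contributes at most $z/2$ to $M(\lambda)$. If $\lambda'<\vartheta$, its complement is $\{\xi\le s_0\}$ and contributes

$$e^{-\lambda s_0}H(s_0)+\int_{-\infty}^{s_0}\lambda e^{-\lambda s}H(s)\,ds\le\frac{eh\vartheta}{\vartheta-\lambda}.$$

If $\lambda'>\vartheta$, its complement is $\{\xi\ge s_0\}$ and contributes at most

$$\int_{s_0}^\infty\lambda e^{-\lambda s}H(s)\,ds\le\frac{eh\lambda}{\lambda-\vartheta}.$$

Since $M(\lambda)\ge z$, both cases give

$$b\ge\frac{|\vartheta-\lambda'|}{\max(\vartheta,\lambda')}\cdot\frac1{2eu}.$$

Taking $\lambda'=0$ proves (a). For (b), take $\lambda'=\ell$ if $\vartheta\le\ell\sqrt{1-\kappa}$ and $\lambda'=(1-\kappa)\ell$ otherwise. The first factor is then at least $1-\sqrt{1-\kappa}\ge\kappa/2$.

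For (c), we may assume $\hat\lambda>0$. Then $f(s)=\hat\lambda e^{-\hat\lambda s}H(s)/z$ is a log-concave probability density with $f(0)=\hat\lambda b$. Its hazard rate is nondecreasing and at least $f(0)$ at zero. Thus $\int_s^\infty f\le e^{-\hat\lambda bs}$ for $s\ge0$, and

$$M\big((1-b/2)\hat\lambda\big)=z(1-b/2)\int e^{\hat\lambda bs/2}f(s)\,ds\le2z.\qquad∎$$

*Proof of Thm. 4.2.* Each $\pi_t$ is log-concave and $g$ is convex, so $s\mapsto\pi_t(g\le s)$ is log-concave. Lemma C.1 therefore applies to $g$ under $\pi_t$, with transform $M_t(\lambda)=\pi_t(e^{-\lambda g})$. Part (a) at $t=0$ gives $e^\gamma\le2e(P^\star+\log2e)\le6P^\star+10$.

**A lower barrier.** By (8) and part (c),

$$N_t=e^{-A_t}\big[M_t(\lambda^\star)+M_t((1-b_0/2)\lambda^\star)\big]/z_t$$

is a positive martingale with $2\le N_0\le3$. Let $\Xi=\log(2e\sup_tN_t)\ge1$. Doob's inequality and part (b), with $\kappa=b_0/2$, give

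$$\mathbb Q(\Xi>x)\le6e^{1-x}\qquad\text{and}\qquad b_t\ge\frac{b_0}{8e(A_t+\Xi)}\quad\text{for all }t.\tag{13}$$

**One epoch.** For $K\ge2$, let $\sigma=\inf\{t:b_t=2b_0\text{ or }A_t=K\}$. Call $\mathcal E=\{\sigma<\infty,\ A_\sigma=K\}$ a *failure*, and set $I_t=\int_0^{t\wedge\sigma}b\,dA$. By (9), $\mathbb E[I_\infty-I_t\mid\mathcal F_t]\le2b_0$, so

$$\mathbb EI_\infty^2=2\,\mathbb E\int_0^\infty(I_\infty-I_t)\,dI_t\le8b_0^2.$$

On $\mathcal E$, (13) gives $I_\infty\ge\frac{b_0}{8e}\log(1+K/\Xi)$. Splitting according to whether $\Xi\le\sqrt K$ yields

$$\mathbb Q(\mathcal E)\le6e^{1-\sqrt K}+\frac{8(16e)^2}{\log^2K}.$$

Also by (13), $\log(2b_0/b_\sigma)\le\log(32eK)+\Xi$ on $\mathcal E$. Hence,

$$\mathbb E\big[\log(2b_0/b_\sigma);\mathcal E\big]\le\mathbb Q(\mathcal E)\log(32eK)+\sqrt{\mathbb Q(\mathcal E)\,\mathbb E\Xi^2}=O(1/\log K),$$

with a universal implicit constant. Fix a universal $K$ that makes this at most $\frac12\log2$.

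Define the *gain* of the epoch as $\log(b_\sigma/b_0)$ if $\sigma<\infty$, and as $\log2$ otherwise. The gain equals $\log2$ outside $\mathcal E$, so its mean is at least $\frac12\log2$.

**Iteration.** After a finite stopping time $S$, the increments of $Y$ form the re-solving diffusion of the prior $\pi_S$, which satisfies the same assumptions. We may thus run epochs consecutively, until one never ends. Each epoch that starts has conditional mean gain at least $\frac12\log2$.

Since $b\le1$, every partial sum of gains is at most $\log(2/b_0)$. The expected number of epochs that start is therefore at most $2\log_2(2/b_0)$. Each increases $A$ by at most $K$, so

$$\mathbb EA_\infty\le2K\log_2(2/b_0).\tag{14}$$

If $b_0\le1/2$, this is at most $6K\gamma$. If $b_0>1/2$, let $S$ be the first time $b$ reaches $1/2$. By (9), $\mathbb EA_S\le2(1-b_0)$. As $1-b$ is a nonnegative supermartingale, also $\mathbb Q(S<\infty)\le2(1-b_0)$. Applying (14) after $S$ gives $\mathbb EA_\infty\le(2+8K)(1-b_0)$. Since $1-b_0\le\gamma$, in both cases

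$$\mathbb EA_\infty\le C\gamma,\qquad C=2+8K.$$

**Conclusion.** Since $A_\infty<\infty$, (13) gives $b_\infty>0$. Thus $\mathbb Q(\mathcal C)=1$ by (11), and Thm. 3.2 gives the convergence and $\pi_F\le e^\gamma\mu$. By (10) and data processing,

$$0\le\mathrm{KL}(\mu\|\pi_F)\le\mathrm{KL}(\mathbb Q\|\mathbb P_F)=\mathbb EA_\infty-\gamma\le(C-1)\gamma.$$

Finally, $\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\pi_F)+P^\star+\gamma$, which proves (5). ∎

### C.3 PROOF OF THEOREM 4.3

Constants in this section may depend on $\pi$ and $g$. By convexity and strict feasibility, $\nabla g\ne0$ on $\partial F$ and $|g|\asymp\operatorname{dist}(\cdot,\partial F)$ on $F$.

**Lemma C.2.** *For all large $t$ and all $x\in\mathbb R^d$, $\ |\hat x(t,tx)-\Pi_F(x)|\le C(1+|x|)/t$.*

*Proof.* The guided posterior $\nu$ has density proportional to $\exp(-t|u-x|^2/2-\hat\lambda g(u)-V(u))$ on $\mathcal X$. For large $t$, its potential has Hessian at least $(t/2)I$, so its covariance is at most $(2/t)I$ (Brascamp & Lieb, 1976). Hence $\nu(f)=f(\hat x)+O(1/t)$ for each fixed $f\in C^2(\mathcal X)$.

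Take a smooth $\chi$ that is compactly supported in $\operatorname{int}\mathcal X$ and equals $1$ on $F$. Integration by parts gives

$$\nu\big(\chi\,[t(u-x)+\hat\lambda\nabla g+\nabla V]\big)=\nu(\nabla\chi).$$

By (12), with $s=\hat\lambda/t$,

$$x=\hat x+s\big(\nabla g(\hat x)+O(1/t)\big)+O\big((1+|x|)/t\big).$$

If $s=0$, the claim follows because $\Pi_F$ is nonexpansive and fixes $\hat x$. If $s>0$, then $\nu(g)=0$, so $\hat x$ is within $O(1/t)$ of some $x'\in\partial F$. As $|\nabla g(x')|$ is bounded below, $s=O(1+|x|)$. Thus $x=x'+s\nabla g(x')+O((1+|x|)/t)$, and the claim follows from $\Pi_F(x'+s\nabla g(x'))=x'$. ∎

**Lemma C.3.** *For $p\in[\theta/2,\theta)$, there is a positive $\phi_p\in C^2(\mathbb R)$ solving*

$$\phi''-|u|\phi'+p\phi=0\tag{15}$$

*with the following properties.*

*(i) $\phi_p(u)\asymp u^p$ as $u\to+\infty$, and $|u|^p\phi_p(u)\to k_p$ as $u\to-\infty$, where $k_p\asymp\theta-p$.*

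*(ii) Uniformly in $p$, we have $\phi_p\ge c>0$ on $[-1,1]$, $|\phi_p'(u)|\le C(1+u)^{p-1}$ for $u\ge0$, and $|\phi_p'(u)|+|\phi_p''(u)|\le C(1+|u|)^{-p-1}$ for $u\le0$.*

*Proof.* Let $\mathcal I(s)=\int_0^\infty v^{s-1}e^{-v^2/2}dv=2^{s/2-1}\Gamma(s/2)$ and $\rho(p)=\mathcal I(2-p)/\mathcal I(1-p)$. Since $\mathcal I$ is log-convex, $\rho$ decreases on $[0,1)$, and it tends to $0$ at $1$. So $\rho(p)^2-p$ has derivative at most $-1$ and a unique zero, which is the root $\theta$ of (7).

For $u\ge0$, set

$$\phi_p(u)=\int_0^\infty\big(1-e^{-uv-v^2/2}\big)v^{-p-1}dv.$$

The kernel $k=e^{-uv-v^2/2}$ satisfies $k_{uu}-uk_u=-vk_v$, so integration by parts gives (15). Moreover, $\phi_p(0)=\mathcal I(2-p)/p$ and $\phi_p'(0)=\mathcal I(1-p)$. The claims for $u\ge0$ follow from $\phi_p'(u)=\int_0^\infty v^{-p}k\,dv\asymp(1+u)^{p-1}$.

Next, let $J(u)=\int_0^\infty v^{-p}e^{-(u+v)^2/2}dv$. Its Gaussian kernel satisfies $k_{uu}+uk_u=-(vk)_v$, so both $J(u)$ and $J(-u)$ solve $\phi''+u\phi'+p\phi=0$. Since $J(0)=\mathcal I(1-p)$ and $J'(0)=-\mathcal I(2-p)$, matching values and derivatives at zero gives

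$$\phi_p(u)=\frac{\rho^2-p}{2p\rho}J(u)+\frac{\rho^2+p}{2p\rho}J(-u),\qquad u\le0.$$

Both coefficients are positive. The first is of order $\theta-p$ and the second is of order one. The second derivatives match at zero by (15).

As $u\to-\infty$, $J(-u)$ and its derivatives decay faster than any power. For $J(u)$, split the integral at $v=|u|/2$ and move derivatives onto $v^{-p}$ in the outer part. This gives $|u|^pJ(u)\to2\mathcal I(1)$ and $J^{(j)}(u)=O(|u|^{-p-j})$, uniformly in $p$. ∎

*Proof of Thm. 4.3.* Let $D$ be the signed distance to $\partial F$, positive outside $F$, and flatten it smoothly to a negative constant in the region deeper than some small $\delta>0$. Then $D\in C^2(\mathbb R^d)$ has bounded first and second derivatives, and $|\nabla D|=1$ on $\{D>-\delta\}$. Moreover, $|D|\asymp|g|$ on $F$, and $\nabla D(x)\cdot(\Pi_Fx-x)=-D(x)^+$ everywhere.

**The rescaled distance.** Let $x_t=Y_t/t$ and $U_t=\sqrt t\,D(x_t)$. We have $dx_t=t^{-1}[(\hat x-x_t)dt+dB_t]$ and $|x_t|\le C+U_t^+$ for $t\ge1$. For $t$ beyond some $t_*\ge1$, Itô's formula and Lemma C.2 give

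$$dU_t=\frac1t\Big[-\frac{|U_t|}2+O\Big(\frac{1+U_t^+}{\sqrt t}\Big)\Big]dt+\frac{\nabla D\cdot dB_t}{\sqrt t}.$$

By (15), the process $\Phi^p_t=t^{p/2}\phi_p(U_t)$ has drift

$$\beta_t=\frac{t^{p/2-1}}2\Big[(|\nabla D|^2-1)\phi_p''(U_t)+O\Big(\frac{1+U_t^+}{\sqrt t}\Big)\phi_p'(U_t)\Big].$$

Its stochastic integral is a martingale, since $\phi_p'$ is bounded. The first term in brackets vanishes unless $U_t\le-\delta\sqrt t$. Lemma C.3 therefore gives

$$|\beta_t|\le C_p\,t^{-3/2}\Phi^p_t\qquad\text{and}\qquad|\beta_t|\le C\,t^{(\theta-3)/2}(1+U_t^+),\tag{16}$$

where $C$ does not depend on $p$.

**Passing to the limit.** By the first bound and Grönwall's lemma, $\sup_{t\ge t_*}\mathbb E\Phi_t^p<\infty$. For $p<p'<\theta$, part (i) shows that $(\Phi^p_t)^{p'/p}$ is at most a constant times $\Phi_t^{p'}$. So $\Phi^p$ is uniformly integrable. By Thm. 4.1, $x_t\to X\in\operatorname{int}F$, whence

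$$\Phi_t^p\to\Phi_\infty^p=k_p|D(X)|^{-p}\quad\text{in }L^1.$$

**Bounds uniform in $p$.** By (12) and convexity of $F$, for $t\ge s$,

$$\operatorname{dist}(Y_t,tF)\le\operatorname{dist}(Y_s,sF)+|B_t-B_s|.$$

Thus $\mathbb E[U_t^+\mid\mathcal F_s]\le U_s^++\sqrt d$. Since $\theta<1$, the second bound in (16) is integrable in $t$, and

$$\big|\mathbb E[\Phi_\infty^p\mid\mathcal F_s]-\Phi_s^p\big|\le Cs^{(\theta-1)/2}(1+U_s^+),\qquad s\ge t_*.$$

Taking $s=t_*$ bounds $\mathbb E\Phi_\infty^p$ from above, uniformly in $p$. For a large fixed $s$, part (ii) gives $\mathbb E[\Phi^p_\infty\mid\mathcal F_s]\ge c/2$ on $\{|U_s|\le1\}$. This event has positive probability, because $\mathbb Q$ is equivalent to Wiener measure on $\mathcal F_s$.

Hence $k_p\,\mathbb E|D(X)|^{-p}\asymp1$, which is the first claim. As $g$ is bounded, letting $p\uparrow\theta$ gives the second. ∎

## D PROOFS OF SEC. 5

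### D.1 PROOF OF THEOREM 5.1

Let $\varsigma$ be the logistic function and define $u_t$ by $\pi_t(S)=\varsigma(u_t)$. Let $m_t^1$ and $m_t^0$ be the means of $\pi_t(\cdot\mid S)$ and $\pi_t(\cdot\mid S^c)$, and let $\delta_t=m_t^1-m_t^0$. Itô's formula gives

$$du_t=\delta_t\cdot\big[dY_t-\tfrac12(m_t^1+m_t^0)\,dt\big].$$

With multiplier $\lambda$, the drift of $Y$ is $m_t^0+\varsigma(u_t+\lambda)\delta_t$. Under both (1) and (2), with $\lambda$ the current multiplier, we thus have

$$du_t=\big(\varsigma(u_t+\lambda)-\tfrac12\big)|\delta_t|^2dt+\delta_t\cdot dB_t.\tag{17}$$

**The re-solving diffusion.** Let $\varsigma(v)=q$, so that $u_0=v-\lambda^\star$ and $\hat\lambda_t=\min\{R,(v-u_t)^+\}$. Then (17) is a time change of a one-dimensional diffusion. Its scale function $s$, normalized by $s(-\infty)=0$, has derivative

$$s'(u)=\begin{cases}\varsigma'(u)/\varsigma'(v),&u\ge v,\\ e^{(2q-1)(v-u)},&v-R\le u\le v,\\ e^{(2q-1)R}\,\varsigma'(u+R)/\varsigma'(v),&u\le v-R.\end{cases}$$

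Since $\varsigma'(v)=q(1-q)$, integration gives $s(u_0)=\omega(\lambda^\star)$ and $s(\infty)=q^{-1}+\omega(0)$. So $s(u_t)$ is a bounded $\mathbb Q$-martingale, and $u_t$ converges in $[-\infty,\infty]$.

Where the limit is finite, the finite quadratic variation of $s(u_t)$ gives $\int_0^\infty|\delta_t|^2dt<\infty$. The drifts of $\mathbb P$ and $\mathbb Q$ differ by at most $|\delta_t|$, so their likelihood ratio has a positive limit on that event. The event is $\mathbb P$-null, because $\pi_t(S)\to\mathbf 1_S(X)$, and hence $\mathbb Q$-null by (L). Therefore,

$$\mathbb Q(u_t\to+\infty)=1-\mathbb Q(u_t\to-\infty)=s(u_0)/s(\infty).$$

**Return to the algorithm.** By (17), for constant $c$ the drift of $\varsigma(u_t+c)$ is

$$\varsigma'(u_t+c)\big[\varsigma(u_t+\lambda)-\varsigma(u_t+c)\big]|\delta_t|^2.$$

Under $\mathbb Q_T$, the process $\varsigma(u_t)$ is thus a submartingale and $\varsigma(u_t+R)$ a supermartingale. Both converge to $\mathbf 1_S(X)$, because the last step of (1) is a bounded tilt and so $\mathbb Q_T\ll\mathbb P$. Hence,

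$$\mathbb E_{\mathbb Q_T}\varsigma(u_\tau)\le\mu_T(S)\le\mathbb E_{\mathbb Q_T}\varsigma(u_\tau+R).$$

Letting $T\to\infty$ by Prop. 3.1, and then $\tau\to\infty$, proves the formula.

The numerator and denominator have the same derivative in $R$, namely $\frac q{1-q}e^{(2q-1)R}>0$. Their ratio is less than one, so it increases. The limits as $R\to\infty$ follow by evaluating $\omega$. ∎

### D.2 PROOF OF COROLLARY 5.2

The $N$ trajectories form a single run of (1) with prior $\pi^{\otimes N}$, constraint $g_N=\sum_jg(x^j)$, and step size $\eta_T/N$. The distribution function of $g_N$ is log-concave and positive near zero, hence continuous there. So Ass. 2.1 holds, as does Ass. 2.2 for large $T$. The value of (PI) for this instance is $NP^\star$.

By Thm. 4.2, the limit law $\mu^{(N)}$ is supported on $\{g_N\le0\}$. It is exchangeable, so its marginal $\bar\mu_N$ satisfies $\bar\mu_N(g)\le0$. Superadditivity of the KL divergence with respect to a product measure gives

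$$N\,\mathrm{KL}(\bar\mu_N\|\pi)\le\mathrm{KL}(\mu^{(N)}\|\pi^{\otimes N})\le NP^\star+C\log(6NP^\star+10).$$

The claim follows from $\mathrm{KL}(\bar\mu_N\|\mu^\star)=\mathrm{KL}(\bar\mu_N\|\pi)-P^\star+\lambda^\star\bar\mu_N(g)$. ∎
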